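# The nodewise change-point statistic for Gaussian graphical models is a likelihood ratio, and it is sharply minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz, Michailidis and Atchadé monitor a Gaussian graphical model on $p$ nodes by applying the barrier $f(x)=x-1-\log x$ to the mean squared conditional residual of each node over $w$ observations, and summing over the nodes. The sum ignores the dependence between nodes, so it looks like a computational compromise. We ask whether there is any alternative against which it gives the best test. There is one for every graph, every $p$ and every $w$: up to an affine map, the statistic is the exact log-likelihood ratio against an explicit mixture of Gaussian graphical models. Hence the test is admissible in finite samples. When the partial correlation matrix has bounded norm, the mixture is asymptotically least favorable. This yields the minimax power and the minimax detection delay with exact constants, for changes measured as in the original paper. The original statistic attains both, for windows as short as $w=1$ and without sparsity. The construction is special to single nodes and fails for blocks of two.

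## 1 Introduction

A Gaussian graphical model describes the conditional dependence among $p$ variables through a precision matrix $\Omega$. In sensor networks and financial markets this matrix can shift abruptly, and an alarm is wanted after far fewer than $p$ new observations. The new matrix cannot be estimated from so few samples, so the classical likelihood ratio rules are unavailable.

Offline methods locate such shifts by penalized likelihood or pseudo-likelihood [KX12, RAM17]. Online methods use maxima of entrywise statistics [KM20] or U-statistics [LL23]. Keshavarz, Michailidis and Atchadé [KMA20] proposed a particularly cheap online rule. They regress each node on the others with the pre-change coefficients, compute the likelihood ratio statistic for the variance of the residual, and add these $p$ dependent statistics. They observe that the sum is blind to some changes, and they defend it on grounds of scalability. They also prove an upper bound on its detection rate, and leave the best barrier and a minimax lower bound open.

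We ask a different question: *is this pseudo-likelihood ratio a true likelihood ratio for some alternative?* The answer is yes, and it also resolves those two open problems when $\Omega$ is known.

(a) For every $\Omega$, $p$ and $w$, the test is the Neyman–Pearson test against an explicit random change (Theorem 2.1).

(b) At a fixed false alarm probability, it has the largest possible worst-case power among all tests, including those that use the full likelihood. It is asymptotically the only test with this property (Theorem 3.1).

(c) Run on a moving window, it attains the minimax detection delay to first order (Theorem 4.1).

Earlier optimality theory for covariance testing and covariance change points mostly gives rates, up to constants or logarithms [CM13, Moe24]. Sharp constants are known for Gaussian means [IS03, Cha17, LGS21], and for testing an identity covariance against alternatives with decaying entries as the sample size grows [BZ16]. We know of no earlier sharp result for the problem of [KMA20], even for the empty graph. Our results allow a dependent null model and a bounded sample size, so that the individual node statistics are neither independent nor approximately Gaussian.

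**Outline of the argument.** Exponentiating the statistic produces a negative power of each residual sum of squares. A negative power is a Laplace transform, so the tilted null law is a mixture of Gaussian laws. This device is due to Kiefer and Schwartz [KS65], who used it to prove admissibility of classical multivariate tests. For diagonal $\Omega$ it reduces to a conjugate prior calculation. Here it survives arbitrary dependence between the nodes. The main work is to show that the resulting prior concentrates on changes of exactly the critical size. We do this indirectly, by comparing the law of the statistic under the mixture with its law under each component.

Section 2 sets up the problem and gives the representation. Sections 3 and 4 treat power and delay, and Section 5 lists what remains open. The proofs are in Section 6 and rely on two appendices.

**Notation.** We write $\|A\|$ for the operator norm, $\|A\|_{\ell_q}$ for the entrywise $\ell_q$ norm, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$, and the beta function is $\mathrm B$. Tests may be randomized. Throughout, $a=w/2$. Numbered results of [KMA20] refer to its arXiv version of June 2018.

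## 2 Problem formulation and an exact representation

### 2.1 Background and setup

The pre-change precision matrix $\Omega$ is known. A window consists of independent vectors $X_1,\dots,X_w\sim\mathcal N(0,\Omega'^{-1})$, and the null hypothesis is $\Omega'=\Omega$. With $D=\operatorname{diag}(\Omega)$, put
$$Z_r=D^{-1/2}\Omega X_r,\qquad R=D^{-1/2}\Omega D^{-1/2},\qquad C=D^{-1/2}\Omega\,\Omega'^{-1}\Omega D^{-1/2}.$$
The coordinates of $Z_r$ are the standardized conditional residuals, and $Z_r\sim\mathcal N(0,C)$. The maps $X_r\mapsto Z_r$ and $\Omega'\mapsto C$ are bijections. We therefore index the law of the window by $C$ and write $P_C$ and $E_C$. The null hypothesis becomes $C=R$.

Let $f(x)=x-1-\log x$. The statistic of [KMA20] is $T=F/\sigma_w$, where
$$Y_s=\frac1w\sum_{r=1}^wZ_{r,s}^2,\qquad F=\sum_{s=1}^p\bar f(Y_s),\qquad \bar f=f-Ef(\chi^2_w/w),\qquad\sigma_w^2=\operatorname{var}_RF .$$
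The identity
$$f(xy)=f(x)+f(y)+(x-1)(y-1)\tag{2.1}$$
shows that
$$E_CF=\Psi(C):=\sum_{s=1}^pf(C_{ss}).$$
This is the measure of change used in [KMA20], where it is written $p\bar\Psi_p$. By Lemma A.1,
$$\sigma_w^2=\sum_{s,t}H_w(R_{st}),\qquad H_w(r)=\sum_{k\ge2}\frac{\mathrm B(k,a)}{k}\,r^{2k},\qquad \sigma_w^2\ge pH_w(1)\ge\frac{2p}{3w^2}.\tag{2.2}$$
The correlation function $h_w$ of [KMA20] is $H_w/H_w(1)$.

### 2.2 The alternative behind the statistic

**Definition 2.1.** Let $0<\lambda<a/\|R\|$ and $u=\lambda/a$. For $\tau\in(0,\infty)^p$, define the post-change precision matrix
$$\Omega_\tau=\Omega+\sum_{s=1}^p(\tau_s-u)\frac{\Omega_{:,s}\Omega_{s,:}}{\Omega_{ss}}.$$
It corresponds to $C_\tau=(R^{-1}+\operatorname{diag}(\tau)-uI)^{-1}$, which is positive definite because $u\|R\|<1$. Define
$$\Pi_\lambda(d\tau)\ \propto\ (\det C_\tau)^{a}\prod_{s=1}^p\tau_s^{\lambda-1}\,d\tau,\qquad Q_\lambda=\int P_{C_\tau}\,\Pi_\lambda(d\tau),\qquad\Lambda(\lambda)=\log E_Re^{\lambda F}.$$

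**Theorem 2.1.** *Let $p$, $w$ and $\Omega$ be arbitrary, and let $0<\lambda<a/\|R\|$.*

*(a) The prior $\Pi_\lambda$ is proper, and*
$$\frac{dQ_\lambda}{dP_R}=\exp\{\lambda F-\Lambda(\lambda)\}.$$
*Under $\Pi_\lambda$, each $\tau_s(C_\tau)_{ss}$ has the $\mathrm{Beta}(\lambda,a-\lambda)$ law.*

*(b) Every test $\Xi=\mathbb 1(T\ge z)$ is admissible. That is, if $E_R\phi\le E_R\Xi$ and $E_C\phi\ge E_C\Xi$ for all $C\ne R$, then $\phi=\Xi$ almost everywhere.*

*(c) Let $V$ be any statistic with $E_CV\ge\Psi(C)$ for all $C$. Then $E_Re^{\lambda V}\ge E_Re^{\lambda F}$. If also $E_RV=0$ and $E_RV^2<\infty$, then*
$$\operatorname{var}_RV\ge\sigma_w^2+\operatorname{var}_R(V-F).$$

**Remark 2.1.** The pseudo-likelihood ratio is proportional to $e^{aF}$. Part (a) says that any positive power of it below $1/\|R\|$ is a likelihood ratio after normalization. The change $\Omega_\tau-\Omega$ only involves pairs of nodes at graph distance at most two.

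For fixed $w$, the critical value of $\lambda$ will be of order $p^{-1/2}$. The beta laws then show that on average about $\sqrt p$ nodes receive a shock of order one, while the other nodes receive small ones. As $\lambda\to0$, the shock sizes have intensity $\lambda v^{-1}(1-v)^{a-1}dv$, the Lévy measure of the beta process [Hjo90].

### 2.3 Blocks of nodes

One might expect the same result when the nodes are grouped into blocks and $f$ is replaced by the Gaussian likelihood ratio statistic of each block. This already fails for one pair.

**Proposition 2.1.** *Let $p=2$, $\Omega=I$, $w\ge4$ and $S=w^{-1}\sum_rX_rX_r^\top$. Let $F_2$ be $\operatorname{tr}S-\log\det S$ minus its null mean. There is a statistic $V$ with*
$$E_IV=0,\qquad E_CV\ge E_CF_2\ \text{ for all }C,\qquad \operatorname{var}_IV<\operatorname{var}_IF_2 .$$
*For all small $\lambda>0$, the measure $e^{\lambda F_2}dP_I$ is not proportional to a mixture of the laws $P_C$.*

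The obstruction is Lévy's observation that Wishart laws, unlike gamma laws, are not infinitely divisible [Lév48].

## 3 Asymptotic analysis of the power

**Assumption 3.1.** The dimension $p$ tends to infinity. The matrix $\Omega$ and the window $w\ge1$ may depend on $p$ in any way, subject to $\|R\|\le\kappa$ for a fixed $\kappa$.

Fix $M>1$ and a sequence $\varepsilon_p\to0$ with $\varepsilon_p\sqrt p\to\infty$. Put $d(C)=\|R^{-1/2}CR^{-1/2}-I\|_{\ell_2}$, and define
$$\mathcal A(\psi)=\{C:\ C\preceq MR,\ \Psi(C)\ge\psi\},\qquad\mathcal A^\circ(\psi)=\{C\in\mathcal A(\psi):\ d(C)^2\le\varepsilon_pp\}.$$
The condition $C\preceq MR$ says that no linear combination of the variables has its variance multiplied by more than $M$. The smaller class $\mathcal A^\circ$ also asks that the squared relative change per node tend to zero.

In [KMA20], both precision matrices lie in the class $\mathcal C(\alpha,M_0)$ of matrices with smallest eigenvalue at least $\alpha$ and absolute row sums at most $M_0$. This implies $\|R\|\le M_0/\alpha$ and $C\preceq(M_0/\alpha)R$. We impose no condition on the degrees.

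**Theorem 3.1.** *Let Assumption 3.1 hold. Fix $\pi_0\in(0,1)$ and $\delta>0$, and put $z=\Phi^{-1}(1-\pi_0)$ and $\Xi=\mathbb 1(T\ge z)$.*

*(a) We have $E_R\Xi\to\pi_0$ and*
$$\inf_{C\in\mathcal A^\circ(\delta\sigma_w)}E_C\Xi\to\Phi(\delta-z).$$

*(b) Every sequence of tests $\phi$ with $\limsup E_R\phi\le\pi_0$ satisfies*
$$\limsup_{p\to\infty}\ \inf_{C\in\mathcal A^\circ(\delta\sigma_w)}E_C\phi\le\Phi(\delta-z).$$

*(c) If the worst-case power of such a sequence converges to $\Phi(\delta-z)$, then $E_R|\phi-\Xi|\to0$.*

The test does not depend on $\delta$, $M$ or $\kappa$. By part (c), another barrier can match $f$ only if it leads asymptotically to the same decisions.

**Remark 3.1.** For error probabilities $\pi_0,\pi_1<1/2$, the exact detection boundary is
$$\bar\Psi_p=\{\Phi^{-1}(1-\pi_0)+\Phi^{-1}(1-\pi_1)\}\,\sigma_w/p .$$
It has the order $1/(w\sqrt p)$ found in [KMA20, Theorem 3.2]. The numerical constant printed there must be read as depending on the class of matrices, as it does in the proof given there. Indeed, if $R$ consists of blocks of size $k$ with off-diagonal entries $1/2$, then $w\sigma_w/\sqrt p$ is of order $\sqrt k$.

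**Remark 3.2.** If the graph is bipartite, then the spectrum of $R-I$ is symmetric, so $\|R\|\le2$. Theorem 3.1 therefore covers star graphs, which [KMA20] could only study by simulation.

**Remark 3.3.** The restriction to $\mathcal A^\circ$ is needed in part (a). Take $\Omega=I$ and $w$ fixed, and let the change also give a small fixed correlation $r$ to $p/2$ disjoint pairs of nodes. The central limit theorem for independent pairs gives the limiting power $\Phi\big((\delta-z)/\sqrt{1+h_w(r)}\big)$, which is smaller than $\Phi(\delta-z)$ when $\delta>z$.

If $w\to\infty$, the minimax power over the whole class $\mathcal A(\delta\sigma_w)$ is still $\Phi(\delta-z)$. To see this, put $\xi_r=R^{-1/2}Z_r$ and let $J$ be the U-statistic of [CM13], the average of $\langle\xi_i\xi_i^\top-I,\xi_j\xi_j^\top-I\rangle$ over $i<j$. It has mean $d(C)^2$, and Hoeffding's decomposition gives
$$\operatorname{var}_CJ\le\frac{8M^2d(C)^2}{w}+\frac{8M^4p^2}{w(w-1)}.$$
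Take $\varepsilon_p=\max(w^{-1/2},p^{-1/4})$. By Chebyshev's inequality, the test $\mathbb 1(J\ge\varepsilon_pp/2)$ has vanishing size and has power tending to one uniformly on $\mathcal A\setminus\mathcal A^\circ$. It suffices to raise an alarm when either this test or $\Xi$ does.

## 4 Asymptotic analysis of the detection delay

We now observe an infinite stream. Under $\mathbb P_{\nu,C}$ the change to $C$ occurs after time $\nu\ge0$, and under $\mathbb P_\infty$ there is no change. For a stopping time $N$, Pollak's worst-case delay [Pol85] is
$$\mathrm{Del}(N)=\sup_{C\in\mathcal A(\psi)}\ \sup_{\nu\ge0}\ \mathbb E_{\nu,C}[N-\nu\mid N>\nu].$$
Here the whole class $\mathcal A(\psi)$ is allowed. We require an average run length $\mathbb E_\infty N\ge\gamma$. Both $\psi>0$ and $\gamma$ may depend on $p$. By (2.2), $\sigma_w$ decreases to zero as $w$ grows, so for $c>0$ we may define
$$w(c)=\min\{w\ge1:\ c\,\sigma_w\sqrt{2\log\gamma}\le\psi\}.$$

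**Theorem 4.1.** *Let $p\to\infty$ with $\|R\|\le\kappa$. Suppose that $\gamma\to\infty$, $\log\gamma=o(p)$ and $\log w(1)=o(\log\gamma)$. Fix $\epsilon\in(0,1)$.*

*(a) Let $N$ be the first time at which $T$, computed from the latest $w(1+\epsilon)$ observations, is at least $(1+\epsilon/2)\sqrt{2\log\gamma}$. Then $\mathbb E_\infty N\ge\gamma$ for large $p$, and*
$$\mathrm{Del}(N)\le(1+o(1))\,w(1+\epsilon).$$

*(b) Uniformly over stopping times with $\mathbb E_\infty N\ge\gamma$,*
$$\mathrm{Del}(N)\ge(1-o(1))\,w(1-\epsilon).$$

**Remark 4.1.** Two regimes make the result explicit.

(a) *Long delays.* By Lemma A.1, $w\sigma_w/\|R\|_{\ell_4}^2$ is bounded above and below, and it tends to $\sqrt2$ as $w\to\infty$, uniformly in $R$. So if $w(1)\to\infty$, the minimax delay is
$$(1+o(1))\,\frac{2\,\|R\|_{\ell_4}^2\sqrt{\log\gamma}}{\psi}.$$

(b) *Bounded delays.* If $w(1-\epsilon)$ and $w(1+\epsilon)$ equal the same fixed integer, the minimax delay converges to that integer. The power series of $\arcsin^2$ gives $H_1(r)=2(\arcsin^2r-r^2)$. Hence the threshold for detection from a single observation is
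$$\psi^2=4\log\gamma\,\sum_{s,t}\big(\arcsin^2R_{st}-R_{st}^2\big).$$
For the empty graph this is $\psi^2=(\pi^2-4)\,p\log\gamma$.

Our alternatives place no upper bound on $\Omega'$. For windows of order $\log p$, as recommended in [KMA20], and for all longer windows, adding such a bound changes nothing.

**Proposition 4.1.** *Let $\Omega\in\mathcal C(\alpha,M_0)$ and $c>0$. There is $M_1=M_1(c,\alpha,M_0)$ such that the results above remain true when $\Omega'$ is also required to lie in $\mathcal C(\alpha/2,M_1)$. This holds for Theorem 3.1 if $w\ge c\log p$, and for Theorem 4.1 if $w(1-\epsilon)\ge1+c\log p$.*

## 5 Future directions

The nodewise statistic is optimal for the measure of change $\Psi$. It remains blind to changes with $\Psi=0$, and our results say nothing about other measures. Several cases are left open.

(a) For bounded $w$ and fixed $\pi_0$, we do not know the minimax power over the whole class $\mathcal A$. Nor do we know the best barrier for bounded $w$ when $\Omega'$ is bounded above.

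(b) Theorem 2.1 holds for every $R$, but the asymptotic results need $\|R\|$ bounded and $\log\gamma=o(p)$.

(c) The lower bounds remain valid when $\Omega$ is unknown. We have not determined when a plug-in version attains the same constants.

(d) Proposition 2.1 leaves open which statistic is optimal for blocks.

## 6 Proofs

We write $\sigma$ for $\sigma_w$ when the window is clear.

**Proof of Theorem 2.1.** (a) The variable $Y_1$ has a gamma law with shape and rate $a$, so $Ee^{\theta f(Y_1)}<\infty$ for $\theta<a$. Proposition B.1 with $K=\|R\|$ then gives $\Lambda(\lambda)<\infty$.

For $y>0$ we have $y^{-\lambda}=a^\lambda\Gamma(\lambda)^{-1}\int_0^\infty t^{\lambda-1}e^{-aty}dt$. Applying this at each node gives, with a constant of proportionality free of the data,
$$e^{\lambda F}\ \propto\ \int\exp\Big\{-a\sum_s(\tau_s-u)Y_s\Big\}\prod_s\tau_s^{\lambda-1}\,d\tau .$$
Moreover,
$$a\sum_s(\tau_s-u)Y_s=\tfrac12\sum_rZ_r^\top(C_\tau^{-1}-R^{-1})Z_r .$$
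So the exponential in the integral equals $(\det C_\tau/\det R)^a\,dP_{C_\tau}/dP_R$. Taking $E_R$ and using Tonelli's theorem shows that $\Pi_\lambda$ is proper. Normalizing gives the density of $Q_\lambda$.

Now fix all coordinates of $\tau$ except $\tau_s$, and let $c$ be the value of $(C_\tau)_{ss}$ at $\tau_s=0$. The formulas for a rank-one update give
$$\det C_\tau\propto(1+c\tau_s)^{-1},\qquad \tau_s(C_\tau)_{ss}=\frac{c\tau_s}{1+c\tau_s}.$$
The conditional density of $\tau_s$ is thus proportional to $\tau_s^{\lambda-1}(1+c\tau_s)^{-a}$. A change of variables gives the beta law.

(b) Put $L=e^{\lambda F-\Lambda(\lambda)}$ and $k=e^{\lambda\sigma z-\Lambda(\lambda)}$. For every test $\phi$, the product $(\Xi-\phi)(L-k)$ is nonnegative. Hence
$$E_{Q_\lambda}\Xi-E_{Q_\lambda}\phi=E_R\big[|\Xi-\phi|\,|L-k|\big]+k\,(E_R\Xi-E_R\phi).\tag{6.1}$$
Under the hypotheses, the left side is at most zero and the last term is nonnegative, so $|\Xi-\phi|\,|L-k|=0$ almost surely. Given the residuals of the other nodes, $Y_1$ has a density, and $f$ is at most two-to-one. So $L\ne k$ almost surely, and $\phi=\Xi$.

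(c) We may assume that $E_Re^{\lambda V}<\infty$. Then
$$E_{Q_\lambda}e^{\lambda(V-F)}=E_Re^{\lambda V}/E_Re^{\lambda F}<\infty,$$
so $(V-F)^+$ is $Q_\lambda$-integrable. Therefore
$$E_{Q_\lambda}(V-F)=\int E_{C_\tau}(V-F)\,\Pi_\lambda(d\tau)\ge0,\tag{6.2}$$
and Jensen's inequality gives the first claim.

For the second claim, $e^{\lambda F}\in L^2(P_R)$ for small $\lambda$. So $V-F$ is $Q_\lambda$-integrable and (6.2) holds again. Since $E_R(V-F)=0$, it reads $E_R[(V-F)(e^{\lambda F}-1)]\ge0$. As $\lambda\downarrow0$, we have $(e^{\lambda F}-1)/\lambda\to F$ in $L^2(P_R)$. Thus $\operatorname{cov}_R(V-F,F)\ge0$, which is the claim. ∎

**Proof of Proposition 2.1.** The function $\det(C-I)^2$ is a homogeneous quartic in the entries of $C-I$. In each monomial, replace the $r$-th factor by the corresponding entry of $X_rX_r^\top-I$, for $r=1,\dots,4$. This gives a polynomial statistic $h$ with $E_Ch=\det(C-I)^2\ge0$ and $E_Ih=0$.

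The function
$$m(\lambda)=E_I[h\,(\det S)^{-\lambda}]\big/E_I[(\det S)^{-\lambda}]$$
is real analytic on $(-\infty,a-\frac12)$. We evaluate it with the matrix gamma and beta integrals [GN00, Chapter 1]. For $x,y>\frac12$ and $\Gamma_2(x)=\sqrt\pi\,\Gamma(x)\Gamma(x-\frac12)$, they state that
$$\int_{A\succ0}(\det A)^{x-3/2}e^{-\operatorname{tr}AS}dA=\frac{\Gamma_2(x)}{(\det S)^{x}},\qquad\int_{A\succ0}\frac{(\det A)^{x-3/2}}{\det(I+A)^{x+y}}\,dA=\frac{\Gamma_2(x)\Gamma_2(y)}{\Gamma_2(x+y)} .$$

Let $\frac12<\lambda<a-\frac12$. By the first integral, $(\det S)^{-\lambda}dP_I$ is proportional to the mixture of the laws $P_{(I+A)^{-1}}$ with weight $(\det A)^{\lambda-3/2}\det(I+A)^{-a}$. Under each of these laws, $h$ has mean $(\det A)^2/\det(I+A)^2$. The second integral now gives
$$m(\lambda)=\frac{\lambda(\lambda+1)(\lambda^2-\frac14)}{a(a+1)(a^2-\frac14)}.$$
By analyticity this also holds near $\lambda=0$. Hence $\operatorname{cov}_I(h,-\log\det S)=m'(0)<0$.

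Differentiating $E_{cI}h=(c-1)^4$ at $c=1$ gives $\operatorname{cov}_I(h,\operatorname{tr}S)=0$. So $\operatorname{cov}_I(h,F_2)<0$, and $V=F_2+th$ has the required properties for small $t>0$. Finally, $E_I[he^{\lambda F_2}]<0$ for small $\lambda>0$, whereas $h$ has a nonnegative mean under any mixture for which it is integrable. ∎

The asymptotic results need two lemmas. The first locates the prior.

**Lemma 6.1.** *If $u\|R\|\le1/2$, then $C_\tau\preceq R/(1-u\|R\|)$ for all $\tau$, and $E_{\Pi_\lambda}d(C_\tau)^2\le5u\|R\|p$.*

*Proof.* The first claim follows from $C_\tau^{-1}\succeq R^{-1}-uI\succeq(1-u\|R\|)R^{-1}$. Put $m=1/(1-u\|R\|)\le2$. The eigenvalues $\mu_i$ of $R^{-1}C_\tau$ lie in $(0,m]$, and the definition of $C_\tau$ gives
$$\sum_i\mu_i=p-\sum_s\tau_s(C_\tau)_{ss}+u\operatorname{tr}C_\tau .$$
Each beta variable has mean $u$, so $E\sum_i\mu_i\ge p(1-u)$. Also
$$(\mu_i-1)^2\le|\mu_i-1|\le(m-\mu_i)+(m-1).$$
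Summing gives $E\,d(C_\tau)^2\le p\{2(m-1)+u\}\le5u\|R\|p$. ∎

The second lemma describes $F$ under a single alternative.

**Lemma 6.2.** *Let $\|R\|\le\kappa$ and $C\preceq MR$.*

*(a) For each $\epsilon>0$ there is $K_\epsilon=K(\epsilon,\kappa,M)$ such that $\operatorname{sd}_CF\le\epsilon\Psi(C)+K_\epsilon\sigma$.*

*(b) If $p\to\infty$, $\Psi(C)=O(\sigma)$ and $d(C)^2=o(p)$, then $(F-\Psi(C))/\sigma$ converges in law to $\mathcal N(0,1)$ under $P_C$.*

*Proof.* Fix $\eta\in(0,\frac12)$. Let $\mathcal B=\{s:C_{ss}<\eta\}$, and let $\mathcal G$ be its complement. Then $|\mathcal B|\le\Psi/f(\eta)$. The correlation matrix $\rho$ of $C_{\mathcal G\mathcal G}$ has norm at most $K=M\kappa/\eta$, so $\sum_t\rho_{st}^2\le K$ for each $s$.

Put $\Delta_s=C_{ss}-1$ and $Y_s^0=Y_s/C_{ss}$. By (2.1), $F-\Psi=U_1+U_2+U_3$, where
$$U_1=\sum_{s\in\mathcal G}\bar f(Y^0_s),\qquad U_2=\sum_{s\in\mathcal G}\Delta_s(Y_s^0-1),\qquad U_3=\sum_{s\in\mathcal B}\{\bar f(Y_s^0)+\Delta_s(Y_s^0-1)\}.$$

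By Lemma A.1,
$$\operatorname{var}U_1=\sum_{s,t}H_w(\rho_{st})\le KpH_w(1)\le K\sigma^2 .$$
For $0<x\le M$ we have $(x-1)^2\le2Mf(x)$. With (2.2), this gives
$$\operatorname{var}U_2=\frac2w\sum_{s,t}\Delta_s\Delta_t\rho_{st}^2\le\frac{2K}w\sum_s\Delta_s^2\le\frac{5MK\Psi\sigma}{\sqrt p}.$$
Each summand of $U_3$ has standard deviation at most $\sqrt3+\sqrt2<4$, so
$$\operatorname{sd}U_3\le4\Psi/f(\eta).$$
Part (a) follows on choosing $\eta$ small and applying the arithmetic–geometric mean inequality to the bound on $\operatorname{sd}U_2$.

For part (b), note that $\|C-R\|_{\ell_2}^2\le\kappa^2d(C)^2=o(p)$. Hence $|\mathcal B|\le4\sum_s\Delta_s^2=o(p)$. The terms of (2.2) with an index in $\mathcal B$ therefore sum to at most $2\kappa|\mathcal B|H_w(1)=o(\sigma^2)$.

Next write $C_{\mathcal G\mathcal G}=A\rho A$, with $A$ positive and diagonal. Then
$$\|C_{\mathcal G\mathcal G}-\rho\|_{\ell_2}\le K(\sqrt M+1)\|A-I\|_{\ell_2}\le K(\sqrt M+1)\|C-R\|_{\ell_2}.$$
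So $\|\rho-R_{\mathcal G\mathcal G}\|_{\ell_2}^2=o(p)$, and Lemma A.2 gives $\operatorname{var}U_1/\sigma^2\to1$.

Apply Lemma B.2 to $\rho$ with $\lambda=t/\sigma$, which is allowed because $\lambda/w=O(p^{-1/2})$. It gives $Ee^{tU_1/\sigma}\to e^{t^2/2}$ for every real $t$. Finally, $U_2/\sigma\to0$ in $L^2$, and $\operatorname{sd}U_3/\sigma=O(1)/f(\eta)$ with a constant free of $\eta$. Letting $\eta\downarrow0$ after $p\to\infty$ completes the proof. ∎

**Proof of Theorem 3.1.** Lemma 6.2(b) with $C=R$ gives $E_R\Xi\to\pi_0$.

Take any sequence $C\in\mathcal A^\circ(\delta\sigma)$, and pass to a subsequence along which $\Psi(C)/\sigma\to\delta_1\in[\delta,\infty]$. If $\delta_1<\infty$, Lemma 6.2(b) gives $E_C\Xi\to\Phi(\delta_1-z)$. If $\delta_1=\infty$, Lemma 6.2(a) and Chebyshev's inequality give $E_C\Xi\to1$. So the worst-case power of $\Xi$ has lower limit at least $\Phi(\delta-z)$. Part (a) will then follow from part (b).

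Fix $\delta'>\delta$ and put $\lambda=\delta'/\sigma$. By (2.2), $u=O(p^{-1/2})$. Lemma B.2 gives
$$E_{Q_\lambda}e^{tT}=\exp\{\Lambda(\lambda+t/\sigma)-\Lambda(\lambda)\}\to e^{t\delta'+t^2/2}\qquad(t\in\mathbb R).\tag{6.3}$$
Thus $T$ converges under $Q_\lambda$ to $\mathcal N(\delta',1)$, together with its moments.

**Claim.** $\Pi_\lambda\{C_\tau\in\mathcal A^\circ(\delta\sigma)\}\to1$.

*Proof of the claim.* By Lemma 6.1, $C_\tau\preceq MR$ for large $p$, and $E\,d(C_\tau)^2=O(\sqrt p)=o(\varepsilon_pp)$. It remains to study $\theta=\Psi(C_\tau)/\sigma$.

This variable is nonnegative and $E_{\Pi_\lambda}\theta=E_{Q_\lambda}T\to\delta'$, so it is tight. Lemma 6.2(b) holds along every sequence. It therefore holds uniformly over those $C\preceq MR$ with $d(C)^2\le\varepsilon_pp$ and with $\Psi(C)/\sigma$ below any fixed bound. Consequently
$$E_{Q_\lambda}e^{itT}=E_{\Pi_\lambda}\big[e^{it\theta}E_{C_\tau}e^{it(T-\theta)}\big]=e^{-t^2/2}E_{\Pi_\lambda}e^{it\theta}+o(1).$$
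By (6.3), the left side tends to $e^{it\delta'-t^2/2}$. Hence $\theta\to\delta'$ in probability, and $\delta'>\delta$. ∎

Let $\phi$ be as in part (b). By the claim, its worst-case power is at most $E_{Q_\lambda}\phi+o(1)$. We also have $E_{Q_\lambda}\Xi\to\Phi(\delta'-z)$ and $k\to e^{\delta'z-\delta'^2/2}$. So (6.1) gives
$$\inf_{C\in\mathcal A^\circ(\delta\sigma)}E_C\phi+E_R\big[|\Xi-\phi|\,|L-k|\big]\le\Phi(\delta'-z)+o(1).\tag{6.4}$$
Letting $\delta'\downarrow\delta$ proves (b).

For (c), fix $t>0$. On the event $|T-z|\ge t$ we have $|L-k|\ge k(1-e^{-\delta t})$. The complementary event has limiting null probability at most $t$. So (6.4) yields
$$\limsup E_R|\Xi-\phi|\le t+\frac{\Phi(\delta'-z)-\Phi(\delta-z)}{e^{\delta'z-\delta'^2/2}(1-e^{-\delta t})}.$$
Let $\delta'\downarrow\delta$ and then $t\downarrow0$. ∎

**Proof of Theorem 4.1.** In both parts we take $\lambda=\zeta/\sigma$, where $\zeta$ is a constant multiple of $\sqrt{\log\gamma}$. By (2.2), the ratio of $\lambda$ to the window length is $O(\sqrt{\log\gamma/p})=o(1)$. So Lemma B.2 gives, for each fixed $t$,
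$$\Lambda(t\lambda)=(t^2/2+o(1))\,\zeta^2.\tag{6.5}$$

(a) Let $w=w(1+\epsilon)$ and $\zeta=(1+\epsilon/2)\sqrt{2\log\gamma}$. For large $p$,
$$P_R(T\ge\zeta)\le e^{\Lambda(\lambda)-\zeta^2}\le\gamma^{-1-\epsilon}.$$
A union bound gives $\mathbb P_\infty(N\le2\gamma)\le2\gamma^{-\epsilon}$, so $\mathbb E_\infty N\ge\gamma$ for large $p$.

For $C\in\mathcal A(\psi)$ we have $\zeta\sigma\le\frac{1+\epsilon/2}{1+\epsilon}\Psi(C)$, and $\sigma/\Psi(C)\to0$ uniformly. Lemma 6.2(a) and Chebyshev's inequality give
$$q:=\inf_{C\in\mathcal A(\psi)}P_C(T\ge\zeta)\to1 .$$
The consecutive disjoint windows after time $\nu$ are independent of each other and of the past. Each of them triggers an alarm with probability at least $q$. Hence $\mathrm{Del}(N)\le w/q$.

(b) Put $m=w(1-\epsilon)-1$. Every delay is at least one, so we may assume $m\ge1$. Then $\log m=o(\log\gamma)$ and
$$\psi<(1-\epsilon)\sigma_m\sqrt{2\log\gamma}.$$

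We reduce to a testing problem by the argument of Lai [Lai98]. There is a multiple $\nu$ of $m$ with $\mathbb P_\infty(N>\nu)>0$ and
$$\mathbb P_\infty(N\le\nu+m\mid N>\nu)\le m/\gamma .$$
Otherwise $\mathbb P_\infty(N>jm)<(1-m/\gamma)^j$ for all $j\ge1$, which would give $\mathbb E_\infty N<\gamma$. Define a test on $m$ observations by
$$\phi(x_1,\dots,x_m)=\mathbb P_\infty(N\le\nu+m\mid N>\nu,\ X_{\nu+i}=x_i\text{ for }i\le m).$$
Then $E_R\phi\le m/\gamma$, and
$$\mathbb E_{\nu,C}[N-\nu\mid N>\nu]\ge(m+1)(1-E_C\phi).\tag{6.6}$$

Use the prior of Definition 2.1 with window $m$ and $\zeta=(1-\epsilon/2)\sqrt{2\log\gamma}$. Chernoff's bound and (6.5) give, for each fixed $\eta\in(0,1)$,
$$Q_\lambda(|T-\zeta|\ge\eta\zeta)\le2\exp\{-(\eta^2/2+o(1))\zeta^2\}\to0 .\tag{6.7}$$

We have $\psi<c\zeta\sigma$ with $c=(1-\epsilon)/(1-\epsilon/2)<1$. By Lemma 6.1, $C_\tau\preceq MR$ for all $\tau$ once $p$ is large. If $\Psi(C_\tau)<\psi$, then Lemma 6.2(a) and Chebyshev's inequality give $P_{C_\tau}(T\le\frac{1+c}2\zeta)\ge\frac12$, uniformly for large $p$. Therefore
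$$\Pi_\lambda\{C_\tau\notin\mathcal A(\psi)\}\le2\,Q_\lambda\big(T\le\tfrac{1+c}2\zeta\big)\to0 .$$

Finally, take $\eta=\epsilon/4$. Theorem 2.1(a), (6.5) and (6.7) give
$$E_{Q_\lambda}\phi\le o(1)+e^{(1+\eta)\zeta^2-\Lambda(\lambda)}\,\frac m\gamma= o(1)+\gamma^{(1+\epsilon/2)(1-\epsilon/2)^2-1+o(1)}\to0 .$$
So some $C\in\mathcal A(\psi)$ has $E_C\phi=o(1)$, and none of the bounds depends on $N$. The result follows from (6.6). ∎

**Proof of Proposition 4.1.** Shrinking the class preserves the guarantees for $T$. For the lower bounds, it suffices to show that $\Pi_\lambda\{\Omega_\tau\in\mathcal C(\alpha/2,M_1)\}\to1$ whenever $u\to0$ and $w\ge c\log p$.

Put $V_s=\tau_s(C_\tau)_{ss}$. By Theorem 2.1(a), $V_s/(1-V_s)$ is distributed as $G_1/G_2$, for independent standard gamma variables with shapes $\lambda$ and $a-\lambda$. For $u\le\frac12$,
$$\Pi_\lambda\Big\{\frac{V_s}{1-V_s}\ge t\Big\}\le Ee^{(G_1-tG_2)/2}\le\Big(\frac2{1+t/2}\Big)^{a/2}.$$
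This is at most $p^{-2}$ for a large constant $t=t(c)$.

Also $(C_\tau)_{ss}\ge1/(C_\tau^{-1})_{ss}\ge1/\{(R^{-1})_{ss}+\tau_s\}$, and $(R^{-1})_{ss}\le M_0/\alpha$. Hence
$$\tau_s\le\frac{M_0}\alpha\cdot\frac{V_s}{1-V_s}.$$
With probability at least $1-1/p$, all the $\tau_s$ are therefore at most $tM_0/\alpha$. On this event the absolute row sums of $\Omega_\tau$ are at most $M_0+(M_0^2/\alpha)(1+tM_0/\alpha)$. Lastly, $\Omega_\tau\succeq(1-u\|R\|)\Omega\succeq(\alpha/2)I$ for large $p$. ∎

## Appendix A: Covariance of the barrier

The next formula is a standard computation with Kibble's bivariate gamma law [Kib41].

**Lemma A.1.** *Let $Y$ and $Y'$ be the mean squares of the two coordinates of $w$ independent standard bivariate normal vectors with correlation $r$. Then*
$$\operatorname{cov}(f(Y),f(Y'))=H_w(r)=\sum_{k\ge2}b_kr^{2k},\qquad b_k=\mathrm B(k,a)/k.$$
*Moreover, $b_2=2/\{w(w+2)\}$ and $H_w(1)<3$. The series $\sum_kb_k/b_2$ converges uniformly in $w$, and its sum tends to one as $w\to\infty$.*

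*Proof.* We have $Ee^{-asY-atY'}=\{(1+s)(1+t)-r^2st\}^{-a}$. Frullani's formula gives
$$E\log Y-\log Y=\int_0^\infty\big(e^{-asY}-Ee^{-asY}\big)\frac{ds}s .$$
The integral converges absolutely in $L^2$, because the bracket has norm $O(s)$ at zero and $O(s^{-a/2})$ at infinity. Substituting $v=s/(1+s)$ and $v'=t/(1+t)$, and expanding in powers of $r^2$, we get
$$\operatorname{cov}(\log Y,\log Y')=\int_0^1\!\!\int_0^1\{(1-r^2vv')^{-a}-1\}\frac{(1-v)^{a-1}(1-v')^{a-1}}{vv'}\,dv\,dv'=\sum_{k\ge1}b_kr^{2k}.$$

Since $E[Y\mid Y']=1+r^2(Y'-1)$ and $\operatorname{cov}(Y',\log Y')=1/a$, we also have
$$\operatorname{cov}(Y,Y')=\operatorname{cov}(Y,\log Y')=r^2/a=b_1r^2 .$$
So the term $k=1$ cancels in the covariance of $f(Y)$ and $f(Y')$.

Finally, $b_k/b_2=\frac2k\prod_{j=2}^{k-1}\frac j{j+a}$. For $k\ge3$, both $b_k$ and this ratio decrease to zero as $a$ grows. At $a=\frac12$ we have $\sum_{k\ge2}b_k=\pi^2/2-2<3$. The remaining claims follow by dominated convergence. ∎

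**Lemma A.2.** *Let $\rho$ and $\rho'$ be correlation matrices of the same size $n\le p$, with norms at most $K$. If $\|\rho-\rho'\|_{\ell_2}^2=o(p)$, then uniformly in $w$,*
$$\sum_{s,t}|H_w(\rho_{st})-H_w(\rho'_{st})|=o\big(pH_w(1)\big).$$

*Proof.* Both matrices have squared Frobenius norm at most $Kp$. For $|x|,|y|\le1$ we have $|x^{2k}-y^{2k}|\le k|x-y|\,|x+y|$. Split the series at $k_0$ and use the Cauchy–Schwarz inequality. The sum is then at most
$$2k_0H_w(1)\sqrt{Kp}\,\|\rho-\rho'\|_{\ell_2}+2Kp\sum_{k>k_0}b_k .$$
Divide by $pH_w(1)$, let $p\to\infty$, and then let $k_0\to\infty$ using Lemma A.1. ∎

## Appendix B: Gaussian estimates for the Laplace transform

We use two published results.

**Proposition B.1** ([CDP15, Theorem 1(i)], applied to the covariance $\rho\otimes I_w$). *Let $\rho$ be an $n\times n$ correlation matrix with $\|\rho\|\le K$, and let $\varphi\ge0$ be measurable. Then*
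$$E_\rho\prod_{s=1}^n\varphi(Y_s)\le\big(E\,\varphi(Y_1)^K\big)^{n/K}.$$

**Proposition B.2** (Boué–Dupuis and Borell; see [Leh13, formula (1)]). *Let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $G$ be bounded and measurable. Then*
$$\log Ee^{G(W_1)}=\sup_vE\Big[G\Big(W_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1|v_t|^2dt\Big],$$
*where the supremum is over bounded adapted processes $v$.*

**Lemma B.1.** *Let $G$ be a smooth function of a standard Gaussian vector, bounded together with its derivatives. Suppose that $EG=0$ and $\|\nabla^2G\|\le\ell<1$ everywhere. Then*
$$\frac{\operatorname{var}G}{2(1+\ell)}\le\log Ee^G\le\frac{\operatorname{var}G}{2(1-\ell)} .$$

*Proof.* Let $g_t(x)=E\,\nabla G(x+W_1-W_t)$, a bounded $\ell$-Lipschitz map. Put $U_t=\int_0^tv_s\,ds$. Itô's formula gives
$$\operatorname{var}G=E\int_0^1|g_t(W_t)|^2dt,\qquad EG(W_1+U_1)=E\int_0^1\langle g_t(W_t+U_t),v_t\rangle\,dt .$$
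Replacing $g_t(W_t+U_t)$ by $g_t(W_t)$ changes the last integral by at most
$$\ell\int_0^1|U_t||v_t|\,dt\le\frac\ell2\Big(\int_0^1|v_t|\,dt\Big)^2\le\frac\ell2\int_0^1|v_t|^2dt .$$
By Proposition B.2, $\log Ee^G$ therefore lies between the two values of
$$\sup_vE\int_0^1\Big\{\langle g_t(W_t),v_t\rangle-\frac{1\pm\ell}2|v_t|^2\Big\}dt=\frac{\operatorname{var}G}{2(1\pm\ell)} .\qquad∎$$

**Lemma B.2.** *For all $K\ge1$ and $\epsilon>0$ there is $u_0>0$ with the following property. Let $n,w\ge1$, and let $\rho$ be an $n\times n$ correlation matrix with $\|\rho\|\le K$. Put $F=\sum_{s\le n}\bar f(Y_s)$ and $\sigma^2=\operatorname{var}_\rho F$. Then for $|\lambda|\le u_0w$,*
$$\big|\log E_\rho e^{\lambda F}-\tfrac12\lambda^2\sigma^2\big|\le\epsilon\lambda^2\sigma^2 .$$

*Proof.* Write $\Lambda_G(\lambda)=\log E_\rho e^{\lambda G}$ for a statistic $G$. Fix $t\in(0,\frac12)$ and put $\beta=2t^2/(3K)$.

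*Splitting the barrier.* Chernoff's bound for the chi-square law gives $P(wf(Y_1)\ge x)\le2e^{-x/2}$ for all $w$. So there is $x_0$, independent of $w$, such that
$$E\big[(wf(Y_1))^2e^{wf(Y_1)/4};\ wf(Y_1)\ge x_0\big]\le\beta .$$
Let $\chi:(0,\infty)\to[0,1]$ be smooth and compactly supported, and equal to one on $\{f\le x_0\}$. Write $F=G+J$, where $G$ and $J$ are the centered sums of $(\chi f)(Y_s)$ and $((1-\chi)f)(Y_s)$ respectively.

*The remainder.* The variable $\Theta=w((1-\chi)f)(Y_1)$ satisfies $E\Theta^2e^{\Theta/4}\le\beta$. For $|\theta|\le\frac14$, it follows that
$$\log Ee^{\theta(\Theta-E\Theta)}\le E(e^{\theta\Theta}-1-\theta\Theta)\le\beta\theta^2/2 .$$
Proposition B.1 and the bound $\sigma^2\ge2n/(3w^2)$ now give
$$\Lambda_J(\lambda)\le\frac{nK\beta\lambda^2}{2w^2}\le\frac{t^2\lambda^2\sigma^2}2\qquad\text{for }|\lambda|\le\frac w{4K}.\tag{B.1}$$
In particular $\operatorname{sd}J\le t\sigma$, so $|\operatorname{sd}G-\sigma|\le t\sigma$.

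*The smooth part.* Put $\varphi=\chi f$. The Hessian of $x\mapsto\varphi(|x|^2/w)$ on $\mathbb R^w$ has norm at most $L_\chi/w$, where
$$L_\chi=\sup_y\{2|\varphi'(y)|+4y|\varphi''(y)|\}.$$
As a function of the standard Gaussian vector that generates the window, $G$ therefore has Hessian of norm at most $KL_\chi/w$. By Lemma B.1,
$$\Lambda_G(\lambda)=(1+O(t))\,\frac{\lambda^2\sigma^2}2\qquad\text{for }|\lambda|\le\frac{tw}{KL_\chi},\tag{B.2}$$
with an absolute implied constant.

*Recombination.* Hölder's inequality gives
$$\Lambda_F(\lambda)\le(1-t)\Lambda_G\Big(\frac\lambda{1-t}\Big)+t\Lambda_J\Big(\frac\lambda t\Big),\qquad\Lambda_G\big((1-t)\lambda\big)\le(1-t)\Lambda_F(\lambda)+t\Lambda_J\Big(-\frac{(1-t)\lambda}t\Big).$$
Take $u_0=t/\{K(4+2L_\chi)\}$. For $|\lambda|\le u_0w$, the bounds (B.1) and (B.2) apply to every term involving $J$ or $G$. Each term involving $J$ is at most $t\lambda^2\sigma^2/2$. Hence $\Lambda_F(\lambda)=(1+O(t))\lambda^2\sigma^2/2$, and it remains to choose $t$ small in terms of $\epsilon$. ∎
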